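# FROM THE ERDŐS–RÉNYI MAXIMUM TO THE SPECTRAL NORM OF A DILUTE RANDOM MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be the normalized adjacency matrix of a random graph with $N$ vertices and mean degree $p$, with i.i.d. centred edge weights that are bounded or have light enough tails. The largest squared row norm of $W$ obeys the stochastic Erdős–Rényi law and can be four times smaller than $\|W\|^2$. We ask where this factor is lost. For $p$ ranging from $C\log N$ to $N$, we find the limit in probability of the $\ell_r\to\ell_q$ norm of $W$, where $r\le 2\le q$ may depend on $N$. The limit is the norm of an explicit tridiagonal matrix, and the factor is lost in the window $q-2\asymp1/\log p$. We also find the largest squared norm of $p^t$ rows, for non-integer $t<\lim\log N/\log p$. When $p\gg\log N$, it converges to $4\cos^2\frac{\pi}{\lfloor t\rfloor+3}$.

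## 1. Introduction

Let $\xi_1,\xi_2,\dots$ be i.i.d. random variables with exponential moments. Erdős and Rényi [ER] showed that the largest of the averages $(\xi_{i+1}+\dots+\xi_{i+k})/k$, $i\le n$, has a non-random limit when $k=[C\log n]$. Khorunzhy [K] extended this to sums with a random number of terms. His motivation was the $N\times N$ dilute random matrix
$$
W_{ij}=W_{ji}=a_{ij}w_{ij}/\sqrt p\quad(i<j),\qquad W_{ii}=0. \tag{1.1}
$$
Here all variables are independent. The $a_{ij}$ are Bernoulli with mean $p/N$ and define a random graph $\Gamma$. The $w_{ij}$ are copies of a variable $w$ with $\mathbf Ew=0$ and $\mathbf Ew^2=1$.

Each $T_i=\sum_jW_{ij}^2$ is a sum with a random number of terms, and
$$
\|W\|^2\ge H:=\max_iT_i. \tag{1.2}
$$
Put $\phi(\tau)=\mathbf Ee^{\tau w^2}$. When $p/\log N\to C$, the maximum $H$ converges to the stochastic Erdős–Rényi constant $\alpha\geq1$, determined by
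$$
I(\alpha):=\sup_{\tau>0}\,[\tau\alpha-\phi(\tau)+1]=1/C. \tag{1.3}
$$
In particular, $\alpha=1$ for $C=\infty$. It is remarked in [K] that (1.2) loses a factor four as $C\to\infty$.

The left side of (1.2) has since been determined. Let $J_\alpha$ be the symmetric tridiagonal matrix indexed by $0,1,2,\dots$, with zero diagonal and off-diagonal entries $\sqrt\alpha,1,1,\dots$. For bounded $w$ and $p/\log N\to C\in(0,\infty]$, Tikhomirov and Youssef [TY, Theorem A] proved that, in probability,
$$
\|W\|\to\|J_\alpha\|=\begin{cases}2,&\alpha\le2,\\ \alpha/\sqrt{\alpha-1},&\alpha\ge2.\end{cases} \tag{1.4}
$$
Closely related results were obtained by Alt, Ducatez and Knowles [ADK].

We ask what lies between the two sides of (1.2). Two natural scales join them. The first consists of the norms $\|W\|_{r\to q}=\max_{\|x\|_r=1}\|Wx\|_q$, since $H=\|W\|^2_{2\to\infty}$ and $\|W\|=\|W\|_{2\to2}$. The second consists of the maxima over $s$ rows,
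$$
H_s=\max_{|S|=s}\|P_SW\|^2,\qquad H_1=H,\quad H_N=\|W\|^2,
$$
where $P_S$ is the coordinate projection.

For i.i.d. entries with regularly growing moments, $\ell_r\to\ell_q$ norms are known up to constant factors [LS]. Such bounds cannot locate a factor four. For dense Gaussian matrices, Chen and Sen [CS] found exact limits with fixed exponents and noticed a jump at exponent 2. For sparse biregular matrices, Guruswami, Manohar and Mosheiff [GMM] showed that restricted isometry properties have a threshold at exponent 2. Extremal submatrices of dense ensembles are studied in [CJL, DJPY]. We know of no earlier determination of the limits below.

## 2. Main results and discussion

We assume throughout that $p\le N$ and
$$
p/\log N\to C\in(0,\infty],\qquad \log N/\log p\to d\in[1,\infty].
$$
We require $\phi(\tau)<\infty$ for all $\tau>0$ if $C<\infty$, and for some $\tau>0$ if $C=\infty$. Thus bounded weights are always allowed, and Gaussian weights are allowed when $C=\infty$. All limits of random variables are in probability.

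For $0\le\rho\le1$, let $D_\rho$ be the diagonal matrix with entries $\rho^{k\wedge d}$, $k\ge0$, where $0^0=1$.

**Theorem 2.1.** *Let $1\le r\le2\le q\le\infty$ depend on $N$ in such a way that $p^{1/q-1/2}\to\rho$ and $p^{1/2-1/r}\to\sigma$. Then*
$$
\|W\|_{r\to q}\to\|D_\rho J_\alpha D_\sigma\|. \tag{2.1}
$$

Let $\beta_k$ be the squared norm of the upper left $(k+2)\times(k+2)$ block of $J_\alpha$. Thus
$$
\beta_0=\alpha,\qquad\beta_1=\alpha+1,\qquad\text{and}\qquad\beta_k=4\cos^2\frac{\pi}{k+3}\ \text{ if }\alpha=1.
$$
Define rational functions by $g_0=0$ and $g_{m+1}(z)=1/(z-g_m(z))$.

**Theorem 2.2.** *Fix an integer $k\ge0$.*

**i)** *We have $H_s\to\beta_k$ in each of the following cases:*

- *$d=\infty$, $s/p^{k+1}\to0$ and, if $k\ge1$, $s/p^k\to\infty$;*
- *$d<\infty$ and $\log s/\log p\to t$, where $k<t<(k+1)\wedge d$.*

**ii)** *Let $d=\infty$, $w=\pm1$, $k\ge1$ and $s/p^k\to\theta\in(0,\infty)$. Then $H_s\to\max(\beta_{k-1},\lambda^2)$, where $\lambda$ is the unique root in $(2\cos\frac{\pi}{k+2},\infty)$ of*
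$$
\lambda=\bar\theta\,g_{k+1}(\lambda)+(\alpha-\bar\theta)\,g_{k-1}(\lambda),\qquad\bar\theta=\theta\wedge\alpha. \tag{2.2}
$$

Let us first take $r=2$. If $(q-2)\log p\to\infty$, then $\rho=0$ and $\|W\|_{2\to q}^2\to\alpha$. So for every fixed $q>2$, the Erdős–Rényi maximum gives the exact limit. If $(q-2)\log p\to0$, we recover (1.4). The passage between the two occurs at $q=2+\gamma/\log p$, where $\rho=e^{-\gamma/4}$.

On the second scale, the factor four is gained in steps. When $C=\infty$, the values of $H_s$ are
$$
1,\quad2,\quad\frac{3+\sqrt5}2,\quad3,\quad\dots
$$
with a new step each time $s$ passes a power of $p$. When $d<\infty$, only $\lceil d\rceil$ steps occur in the range $s\le N^{1-\varepsilon}$. The rest of the factor is gained at $s=N^{1-o(1)}$.

The index $k$ of $J_\alpha$ stands for the sphere of radius $k$ around the heaviest row. This sphere has about
$$
n_k:=\min(p^k,N)
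$$
points, and a flat unit vector on it has $\ell_q$ norm about $n_k^{1/q-1/2}$. Such radial vectors are familiar (see [ADK, GMM]), and they give the estimates from below.

The main work is to show that no other vector does better. For $d=\infty$ we reduce the problem to forests. For $d<\infty$ this is impossible, since $\Gamma$ has bounded diameter and cancellations matter. There we prove a uniform orthogonality property of the Chebyshev polynomials of $W$ and turn it into the sharp bound by a matrix factorization.

## 3. Proof of Theorems 2.1 and 2.2

We write "w.h.p." for "with probability tending to one".

### 3.1. Preliminary reductions

For completeness we check that $H\to\alpha$. The exponential Chebyshev inequality gives $\Pr\{H\ge x\}\le Ne^{-pI(x)}$, which is the estimate from above. For $C=\infty$ it remains to note that $T_1\to1$.

For $C<\infty$, put $N'=[N/\log N]$. The sums $\sum_{j>N'}W_{ij}^2$, $i\le N'$, are independent. By the Gärtner–Ellis theorem [DZ], each exceeds $x\in(1,\alpha)$ with probability $N^{-CI(x)+o(1)}$. Since $CI(x)<1$, w.h.p. one of them does.

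Next we reduce to bounded weights. Let $w''$ be the centred version of $w\mathbf 1_{|w|>b}$, and let $W''$ and $\phi''$ correspond to $w''$. Seginer's theorem [Se] bounds the expected norm of a matrix with i.i.d. centred entries by a universal constant times the sum of its expected largest row and column norms.

We have $W''=4\mathbf E_\Pi[\Pi W''(1-\Pi)]$ for a uniformly random coordinate projection $\Pi$, and each block $\Pi W''(1-\Pi)$ has i.i.d. entries. Bounding the largest squared row norm through its exponential moment, we obtain
$$
\limsup_N\,(\mathbf E\|W''\|)^2\le c\,\frac{1/C+\phi''(\tau)-1}{\tau}.
$$
This tends to zero as $b\to\infty$, followed by $\tau\to\infty$ if $C<\infty$.

Both $\|W\|_{r\to q}$ and $\sqrt{H_s}$ are 1-Lipschitz in the spectral norm. In particular, the constants $\alpha$ of the truncated and renormalized weights converge to that of $w$. The claimed limits are continuous in $\alpha$, so **we assume from now on that $|w|\le b$.**

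The estimates from above follow from one statement. Fix $K\ge1$ and non-increasing sequences $\mu=(\mu_k)_{k\ge0}$ and $\nu=(\nu_k)_{k\ge0}$ in $[0,1]$, constant for $k\ge K$. We also regard them as diagonal matrices.

Given numbers $s_0,\dots,s_{K-1}$, call a map $\ell:\{1,\dots,N\}\to\{0,\dots,K\}$ *admissible* if the sets $V_k=\{\ell\le k\}$ satisfy $|V_k|\le s_k$ for $k<K$. Write $\mu(\ell)=\operatorname{diag}(\mu_{\ell(i)})$, and similarly $\nu(\ell)$.

**Proposition 3.1.** *Assume one of the following:*

*(a) $d=\infty$, $s_k=o(p^{k+1})$ and $\mu_K=0$;*

*(b) $d<\infty$ and $s_k\le n_{k+1}N^{-\varepsilon}$ for some $\varepsilon>0$.*

*Then for every $\eta>0$, w.h.p., all admissible $\ell$ satisfy*
$$
\|\mu(\ell)W\nu(\ell)\|\le\|\mu J_\alpha\nu\|+\eta.
$$

### 3.2. Estimate from above for $d=\infty$

Fix $\delta\in(0,1)$ and call a vertex $v$ *bad* if $|T_v-1|>\delta$. For a large constant $L$, the following hold w.h.p.

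- **(G1)** All degrees are at most $Lp$, and $H\le(1+\delta)\alpha$.
- **(G2)** Every vertex has fewer than $L$ bad neighbours.
- **(G3)** Every set of $n\le p^{K+1}$ vertices spans at most $(1+\delta)n$ edges.

The degree bound is Chernoff's inequality.

For (G2), fix $u,v_1,\dots,v_L$ and omit the columns with these indices from the sums $T_{v_i}$. This changes them by $O(1/p)$ and makes them independent of each other and of the edges $uv_i$. By Bernstein's inequality, (G2) fails with probability at most $N(2pe^{-cp})^L$, where $c=c(\delta,b)>0$.

Property (G3) fails with probability at most $\sum_{n\le p^{K+1}}N^n(n^2p/N)^{(1+\delta)n}$. This tends to zero because $p=N^{o(1)}$.

Let $V$ consist of $V_{K-1}$ and its neighbours, so that $|V|=o(p^{K+1})$. Since $\mu_K=0$, we may replace $W$ by the matrix $Y=(|W_{uv}|)_{u,v\in V}$.

By (G3) and the max-flow min-cut theorem (cf. [Ha]), each edge inside $V$ can divide a unit mass between its ends so that every vertex receives at most $1+\delta$. Let each vertex $v$ choose at most one *parent*. A neighbour $u$ is chosen with probability equal to the mass that $v$ receives from $uv$, divided by $1+\delta$.

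Put $Z_{vu}=Y_{vu}$ if $u$ is the parent of $v$, and $Z_{vu}=0$ otherwise. Then $Y$ is $1+\delta$ times the average of $Z+Z^T$. It therefore suffices to treat one choice of parents. Note that a matrix with at most one nonzero entry per row has norm equal to its largest column norm.

Set $\bar V_K=V$ and, for $k=K-1,\dots,0$,
$$
\bar V_k=V_k\cup\{u:\ u\text{ has at least }\delta p\text{ children in }\bar V_{k+1}\}.
$$
By downward induction these sets are nested and
$$
|\bar V_k|\le s_k+|\bar V_{k+1}|/(\delta p)=o(p^{k+1}).
$$
Let $\bar\ell(u)=\min\{k:u\in\bar V_k\}$, so that $\bar\ell\le\ell$. A vertex $u$ with $\bar\ell(u)=k$ has fewer than $\delta p$ children in $\bar V_k$. For $k\ge1$ this holds because $u\notin\bar V_{k-1}$, and for $k=0$ because $|\bar V_0|=o(p)$.

Erase the entries of $Z$ that lead to these children, and those that lead to bad children. The erased part has norm at most $b\sqrt{\delta+L/p}$. In what remains, $\bar\ell$ strictly increases from parent to child. Hence we are left with a rooted forest in which
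$$
\operatorname{depth}(v)\le\ell(v),\qquad\text{and only roots can be bad}. \tag{3.1}
$$
Write $Y_F$ for the restriction of $Y$ to the edges of a forest $F$. We have shown that, for large $N$,
$$
\|\mu(\ell)W\nu(\ell)\|\le(1+\delta)\max_F\|\mu(\ell)Y_F\nu(\ell)\|+6b\sqrt\delta, \tag{3.2}
$$
where $F$ runs over the forests satisfying (3.1).

When the vertices are grouped by depth, $Y_F$ is block tridiagonal with zero diagonal blocks. Its first off-diagonal block has norm at most $\sqrt{(1+\delta)\alpha}$, and the others have norm at most $\sqrt{1+\delta}$. Also $\mu_{\ell(v)}\le\mu_{\operatorname{depth}(v)}$, and likewise for $\nu$. So the maximum in (3.2) is at most $\sqrt{1+\delta}\,\|\mu J_\alpha\nu\|$. Since $\delta$ is arbitrary, case (a) is proved.

### 3.3. Estimate from above for $d<\infty$

Here $\alpha=1$ and $p\ge N^c$ for some $c>0$. Define the Chebyshev polynomials by $U_0=1$, $U_1(z)=z$ and $U_{m+1}=zU_m-U_{m-1}$. They are orthonormal for the semicircle law on $[-2,2]$.

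**Lemma 3.2.** *Fix $\varepsilon>0$ and integers $j,k\ge0$ and $m>j+k$. Then*
$$
\max\big\{\|P_{S'}U_m(W)P_S\|:\ |S|\le n_{j+1}N^{-\varepsilon},\ |S'|\le n_{k+1}N^{-\varepsilon}\big\}\to0.
$$

*Proof.* Write $A\prec B$ if, for all $\eta,D>0$ and large $N$, we have $|A|\le N^\eta B$ with probability at least $1-N^{-D}$, uniformly in the parameters present.

The norm $\|W\|$ is a convex Lipschitz function of independent variables bounded by $b/\sqrt p$. So (1.4) and Talagrand's inequality [T] give $\Pr\{\|W\|>3\}\le4e^{-cp}$, whence $\|W\|\prec1$. By Chernoff's inequality, $\max_i\sum_l|W_{il}|\prec\sqrt p$.

*Step 1: reduction to independent factors.* The link between Chebyshev polynomials and paths is classical (see [So]). We combine it with colour coding [AYZ].

Colour the vertices independently and uniformly with the colours $0,\dots,m$, and let $\Pi_0,\dots,\Pi_m$ be the corresponding projections. Put
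$$
W^{(m)}=(m+1)^{m+1}\,\mathbf E_\Pi[\Pi_0W\Pi_1\cdots W\Pi_m]. \tag{3.3}
$$
Its entries are the sums of $W_{i_0i_1}\cdots W_{i_{m-1}i_m}$ over paths with distinct vertices. In particular, $W^{(0)}$ is the identity and $W^{(1)}=W$.

On multiplying by $W$ from the left, the added vertex is either new or equal to some $i_l$ with $l\ge1$. Thus
$$
WW^{(m)}=W^{(m+1)}+(m+1)^{m+1}\sum_{l=1}^m\mathbf E_\Pi[\Delta_l\Pi_lW\Pi_{l+1}\cdots W\Pi_m],
$$
where $\Delta_l$ is the diagonal part of $\Pi_lW\Pi_0W\Pi_1\cdots W\Pi_l$.

Fix the colouring. Bernstein's inequality gives $\|\Delta_1-N^{-1}(\operatorname{tr}\Pi_0)\Pi_1\|\prec p^{-1/2}$. For $l\ge2$ we have $(\Delta_l)_{ii}=\langle\Pi_0W\Pi_le_i,y\rangle$, where $y=\Pi_0W\Pi_1\cdots W\Pi_le_i$. The vector $y$ is independent of the block $\Pi_0W\Pi_l$, and $\|y\|_2\prec1$. So Bernstein's inequality gives $\|\Delta_l\|\prec p^{-1/2}$.

All these quantities are deterministically bounded by a power of $N$, so we may take expectations and average over colourings. Since $\mathbf E_\Pi|N^{-1}\operatorname{tr}\Pi_0-(m+1)^{-1}|\le N^{-1/2}$, we get
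$$
\mathbf E\|WW^{(m)}-W^{(m+1)}-W^{(m-1)}\|\to0.
$$
By induction, $\|U_m(W)-W^{(m)}\|\to0$.

For a fixed colouring, the product in (3.3) has the form $Y_m\cdots Y_1$. The factors are independent blocks $\Pi W\Pi'$ with $\Pi\Pi'=0$, and each has independent entries. It now suffices to prove, uniformly over such blocks, that
$$
\max_{S,S'}\|P_{S'}Y_m\cdots Y_1P_S\|\prec N^{-c}\quad\text{for some }c>0. \tag{3.4}
$$

*Step 2: one factor.* Let $1\le h\le M\le N$. A family of at most $(2N)^h$ vectors has *type* $(h,M)$ if $\|x\|_2\prec1$ and $\|x\|_\infty\prec M^{-1/2}$ simultaneously for all its members.

Let $Y$ be a block independent of the family, and let $\chi\in\{0,\pm1\}^N$ have $n$ nonzero entries. Then $\langle\chi,Yx\rangle$ is a sum of independent centred terms. They are bounded by $b\|x\|_\infty/\sqrt p$ and have total variance at most $n\|x\|_2^2/N$. There are at most $(2N)^{h+n}$ pairs $(x,\chi)$. By Bernstein's inequality, for all of them,
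$$
\langle\chi,Yx\rangle\prec\sqrt{n(h+n)/N}+(h+n)/\sqrt{pM}.
$$
Let $y_n^*$ be the $n$-th largest modulus among the coordinates of $y=Yx$. The last estimate and the bound on row sums give
$$
(y_n^*)^2\prec\frac{1+h/n}{N}+\min\Big\{\frac{(1+h/n)^2}{pM},\ \frac pM\Big\}.
$$
Consequently, **erasing the $h$ largest coordinates of each $Yx$ produces a family of type $(h,\min(pM,N))$.** Moreover, summing the same bound and using $\sum_n\min(A^2/n^2,B^2)\le4AB$, we find for every integer $h'\ge0$ that
$$
\sum_{n\le h}(y_n^*)^2\prec\frac hM,\qquad
\sum_{h'<n\le h}(y_n^*)^2\prec\frac hN+\frac{h^2}{(h'+1)pM}. \tag{3.5}
$$

*Step 3: proof of (3.4) by induction on $j$.* A unit vector supported on $S$ is a linear combination of vectors $x=\chi/\sqrt h$, where $\chi\in\{0,\pm1\}^N$ has $h\le|S|$ nonzero entries. The moduli of the coefficients sum to
$$
\sum_hx_h^*\big(\sqrt h-\sqrt{h-1}\big)\le\sqrt{1+\log N}.
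$$
So it suffices to treat these vectors. For each $h\le n_{j+1}N^{-\varepsilon}$ they form a family of type $(h,h)$.

Put $h'=[N^{\varepsilon/2}h/p]\le n_jN^{-\varepsilon/2}$ and write $Y_1x=x'+x''+v_1$. Here $x'$ contains the $h'\wedge h$ largest coordinates, $x''$ contains the rest of the $h$ largest, and $v_1$ is the remainder.

If $j=0$, then $x'=0$. Otherwise $x'$ is handled by the induction hypothesis, with parameters $(j-1,k,m-1,\varepsilon/2)$. The second bound in (3.5) gives $\|x''\|_2^2\prec N^{-\varepsilon/2}$.

Finally, obtain $v_{l+1}$ from $Y_{l+1}v_l$ by erasing its $h$ largest coordinates. The vectors $v_l$ depend only on $Y_1,\dots,Y_l$. They form a family of type $(h,M_l)$, where $M_l=\min(p^lh,N)$. By the first bound in (3.5), each erased part has squared norm
$$
\prec h/M_l\le\max(p^{-1},N^{-\varepsilon}).
$$
Since $m\ge k+1$, we have $M_m\ge n_{k+1}$. Therefore $\|P_{S'}v_m\|_2^2\prec|S'|/n_{k+1}\le N^{-\varepsilon}$. This proves (3.4) and the lemma. $\square$

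We now prove case (b). Suppose that it fails. Then there is a subsequence of realizations of $W$ along which $\|W\|\to2$ and the conclusion of Lemma 3.2 holds for all $j,k<K$ and $m>j+k$, while
$$
\langle\mu(\ell)y,W\nu(\ell)x\rangle\ge\|\mu J_1\nu\|+\eta \tag{3.6}
$$
for some admissible $\ell$ and unit vectors $x,y$.

Put $c_k=\nu_k^2-\nu_{k+1}^2$ for $k<K$ and $c_K=\nu_K^2$, so that $\nu(\ell)^2=\sum_{k\le K}c_kP_{V_k}$. Taking $x_k=\sqrt{c_k}\,P_{V_k}\nu(\ell)^{-1}x$, with the generalized inverse, we get
$$
\nu(\ell)x=\sum_{k\le K}\sqrt{c_k}\,x_k,\qquad\operatorname{supp}x_k\subset V_k,\qquad\sum_k\|x_k\|_2^2\le1.
$$
In the same way, $\mu(\ell)y=\sum_k\sqrt{c'_k}\,y_k$.

Along a further subsequence, the matrix-valued spectral measure of $W$ in these $2K+2$ vectors converges. We realize the limit by a self-adjoint operator $A$ with $\|A\|\le2$ and by vectors $x_k,y_k$ in a complex Hilbert space $\mathcal H$.

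List the vectors $x_k,y_k$ with $k<K$ as $v_1,\dots,v_{2K}$, and let $k_i$ be the index $k$ of $v_i$. By Lemma 3.2,
$$
\langle v_i,U_m(A)v_j\rangle=0\quad\text{for }m>k_i+k_j.
$$
Hence their spectral measure has a density $\Phi(z)$ with respect to the semicircle law, where $\Phi_{ij}$ is a polynomial of degree at most $k_i+k_j$. The matrix $\Phi(z)$ is positive semidefinite on $[-2,2]$.

We use the matrix Fejér–Riesz theorem [RR]: a matrix polynomial that is positive semidefinite on the real line equals $R^*R$ there, for some square matrix polynomial $R$. Apply it to
$$
\Psi_{ij}(\zeta)=(1+\zeta^2)^{k_i+k_j}\,\Phi_{ij}\Big(2\,\frac{1-\zeta^2}{1+\zeta^2}\Big).
$$
Since $\deg\Psi_{ii}\le4k_i$, the column $R_i$ has degree at most $2k_i$. With $\zeta=\tan(\vartheta/2)$, the function $F_i(\vartheta)=R_i(\zeta)/(1+\zeta^2)^{k_i}$ is therefore a vector trigonometric polynomial of degree at most $k_i$. It satisfies $\Phi_{ij}(2\cos\vartheta)=F_i(\vartheta)^*F_j(\vartheta)$.

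Let $\mathcal H_0$ be the closed $A$-invariant subspace generated by the $v_i$. The map $f(A)v_i\mapsto f(2\cos\vartheta)F_i(\vartheta)$ embeds it isometrically in
$$
\mathcal L=L^2\big([-\pi,\pi],\ \pi^{-1}\sin^2\vartheta\,\mathrm d\vartheta;\ \mathbb C^{2K}\big).
$$
So we may replace $\mathcal H$ by $\mathcal L\oplus\mathcal H_0^\perp$, with $A$ acting on $\mathcal L$ as multiplication by $2\cos\vartheta$.

For $k<K$, let $E_k$ project onto the trigonometric polynomials of degree at most $k$, and let $E_K$ be the identity. Put
$$
\tilde\nu=\Big(\sum_kc_kE_k\Big)^{1/2},\qquad\tilde\mu=\Big(\sum_kc_k'E_k\Big)^{1/2}.
$$
The operator $(x_k)\mapsto\sum_k\sqrt{c_k}E_kx_k$, multiplied by its adjoint, gives $\tilde\nu^2$. It is therefore $\tilde\nu$ times a contraction, and the same holds for $\tilde\mu$. Since $x_k$ and $y_k$ lie in the range of $E_k$, the limit of the left side of (3.6) is at most $\|\tilde\mu A\tilde\nu\|$.

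This operator is a direct sum of parts of three kinds.

- On $\mathcal H_0^\perp$ its norm is at most $2\mu_K\nu_K\le\|\mu J_1\nu\|$.
- The even functions in each coordinate of $\mathcal L$ have the orthonormal basis $U_k(2\cos\vartheta)$, $k\ge0$. In this basis the operator is $\mu J_1\nu$.
- The odd functions have an orthonormal basis $\sin\vartheta\,G_{k-1}(2\cos\vartheta)$, $k\ge1$, whose $k$-th element has degree $k$. Here $G_n$ are the Gegenbauer polynomials for the weight $(4-z^2)^{3/2}$. In this basis $A$ is tridiagonal with zero diagonal, and its entry between degrees $k$ and $k+1$ is $\sqrt{k(k+3)/((k+1)(k+2))}<1$. So this part is dominated entrywise by $\mu J_1\nu$.

Thus $\|\tilde\mu A\tilde\nu\|\le\|\mu J_1\nu\|$, which contradicts (3.6). Proposition 3.1 is proved. $\square$

### 3.4. Test vectors

Let $\mathcal B_k$ be the ball of radius $k$ around a vertex $o$ of $\Gamma$. The degree bound in (G1) holds for every $d$, so w.h.p. $|\mathcal B_k|=O(n_k)$.

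**Lemma 3.3.** *For fixed $K$, one can choose $o$ and vectors $f_0=e_o,f_1,\dots,f_K$, with $f_k$ supported in $\mathcal B_k$, such that*
$$
\langle f_j,f_k\rangle\to\delta_{jk},\qquad\langle f_j,Wf_k\rangle\to(J_\alpha)_{jk}.
$$

*Proof.* If $d<\infty$, take $o=1$ and $f_k=U_k(W)e_1$. Lemma 3.2 with $j=k=0$ shows that the moments of the spectral measure of $e_1$ converge to those of the semicircle law. This gives the claim.

If $d=\infty$, choose $o$ with $T_o=H$. By (G3) with $\delta<1/(4K+1)$, the ball $\mathcal B_K$ has at most one edge outside a breadth-first spanning tree. Indeed, two such edges, together with the paths from their ends to $o$, would give $n\le4K+1$ vertices spanning $n+1$ edges. Erase the extra edge, changing $W$ by $O(p^{-1/2})$ in norm.

Let $\tilde f_0=e_o$, and let $\tilde f_{k+1}$ be the restriction of $W\tilde f_k$ to the sphere of radius $k+1$. Then
$$
\langle\tilde f_{k+1},W\tilde f_k\rangle=\|\tilde f_{k+1}\|_2^2=\sum_v\tilde f_k(v)^2\,\big(T_v+O(1/p)\big).
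$$
By (G2), for $k\ge1$ the bad vertices carry at most $Lb^2\|\tilde f_{k-1}\|_2^2/p$ of the squared norm of $\tilde f_k$. Since $\delta$ is arbitrarily small, $\|\tilde f_k\|_2^2\to\alpha$ for $1\le k\le K$. It remains to normalize these vectors. $\square$

### 3.5. Proof of Theorem 2.1

Let $q'$ be the exponent conjugate to $q$, so that $p^{1/2-1/q'}\to\rho$.

*Estimate from above.* If $d=\infty$ and $\rho=\sigma=1$, use $\|W\|_{r\to q}\le\|W\|$ and (1.4). Otherwise, by duality, we may assume that $\rho<1$ whenever $d=\infty$.

Fix $\varepsilon\in(0,1)$ and $K$, with $K\ge d$ if $d<\infty$. Let $\|x\|_r=\|y\|_{q'}=1$. Since $x_n^*\le n^{-1/r}$, we have
$$
\sum_nn^{2/r-1}(x_n^*)^2\le\sum_n(x_n^*)^r=1. \tag{3.7}
$$
For $k<K$, let $V_k$ contain the positions of the $[n_{k+1}p^{-\varepsilon}]$ largest moduli of $x$ and of $y$. These sets define a map $\ell$, and their sizes are as required in Proposition 3.1.

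A coordinate with $\ell(i)=k$ has rank at least $m_k=\max(1,n_kp^{-\varepsilon})$ in both vectors. By (3.7), $x_i=m_{\ell(i)}^{1/2-1/r}\tilde x_i$ with $\|\tilde x\|_2\le1$, and similarly for $y$. For $k\le K$, the weights converge:
$$
m_k^{1/2-1/r}\to\nu_k:=\sigma^{(k\wedge d-\varepsilon)_+},\qquad m_k^{1/q-1/2}\to\mu_k:=\rho^{(k\wedge d-\varepsilon)_+}.
$$
Hence $\langle y,Wx\rangle\le\|\mu(\ell)W\nu(\ell)\|+o(1)$.

If $d<\infty$, apply Proposition 3.1(b). If $d=\infty$, first replace $\mu_K$ by zero, at a cost of at most $\rho^{K-1}\|W\|$. Then apply Proposition 3.1(a) and let $K\to\infty$. In both cases, letting $\varepsilon\to0$ gives the estimate from above in (2.1).

*Estimate from below.* For unit vectors $u,u'\in\mathbb R^{K+1}$, put
$$
x=\sum_k\sigma^{k\wedge d}u_kf_k,\qquad y=\sum_k\rho^{k\wedge d}u_k'f_k.
$$
By Lemma 3.3, $\langle y,Wx\rangle\to\langle u',D_\rho J_\alpha D_\sigma u\rangle$. We claim that $\|x\|_r\le1+o(1)$.

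This is clear if $\sigma=0$. If $\sigma>0$, then $r\to2$. Put $\omega_k=\sigma^{-2(k\wedge d)}$, with $\omega_{-1}=0$ and $\mathcal B_{-1}=\emptyset$. Hölder's inequality on each sphere, followed by summation by parts, gives
$$
\begin{aligned}
\|x\|_r^r&\le\sum_k\omega_k\|P_{\mathcal B_k\setminus\mathcal B_{k-1}}x\|_2^2+o(1)\\
&=\sum_k(\omega_k-\omega_{k-1})\|(1-P_{\mathcal B_{k-1}})x\|_2^2+o(1)\\
&\le\sum_k(\omega_k-\omega_{k-1})\sum_{l\ge k}\frac{u_l^2}{\omega_l}+o(1)=1+o(1).
\end{aligned}
$$
In the last inequality we used that $f_l$ vanishes outside $\mathcal B_{k-1}$ for $l<k$. Likewise $\|y\|_{q'}\le1+o(1)$. Optimizing over $u,u'$ and letting $K\to\infty$ completes the proof. $\square$

### 3.6. Proof of Theorem 2.2

**i)** Take $K=k+1$ and $\nu\equiv1$, and let $\mu$ be the indicator of $\{0,\dots,k\}$. Set $\ell=k$ on $S$ and $\ell=k+1$ elsewhere, so that $\mu(\ell)=P_S$. Splitting the rows of $\mu J_\alpha$ by parity gives $\|\mu J_\alpha\|^2=\beta_k$. Proposition 3.1 therefore yields the estimate from above.

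Under the stated conditions, w.h.p. $|\mathcal B_k|\le s$. Choosing $S\supset\mathcal B_k$ and applying Lemma 3.3 gives the estimate from below.

**ii)** On $(2\cos\frac\pi{k+2},\infty)$, the functions $g_m=U_{m-1}/U_m$, $1\le m\le k+1$, are positive, decreasing in $z$ and increasing in $m$. The last of them is infinite at the left end. So (2.2) has a unique root there.

Use (3.2) with $\mu,\nu,\ell$ as in (i). The matrix $P_SY_F$ splits according to the trees of $F$ and the parity of the depth of its rows. Rows whose parity differs from that of $k$ have depth at most $k-1$, so they contribute at most $\sqrt{(1+\delta)\beta_{k-1}}$.

For the other rows, delete the vertices of depth $k$ that are not in $S$, together with their children. Put $p'=(1+\delta)p$. In each remaining tree, the root has at most $\alpha p'$ children and the other vertices have at most $p'$. At most $\theta p'^k$ vertices have depth $k$.

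Fix $z>\lambda$ and define, starting from the leaves,
$$
G_v=\Big(z-\frac1{p'}\sum_{u\text{ child of }v}G_u\Big)^{-1}.
$$
Suppose that $v$ has depth $j\in[1,k]$ and has $\theta_vp'^{k-j}$ descendants of depth $k$, counting itself if $j=k$. Then $\theta_v\le1$, and we claim that
$$
0<G_v\le\theta_v\,g_{k+2-j}(z)+(1-\theta_v)\,g_{k-j}(z).
$$
This is clear for $j=k$. It passes from $j+1$ to $j$ because $\sum_u\theta_u=p'\theta_v$ and $t\mapsto1/(z-t)$ is convex for $t<z$. At the root it gives
$$
\frac1{p'}\sum_uG_u\le\bar\theta g_{k+1}(z)+(\alpha-\bar\theta)g_{k-1}(z)<z.
$$
The numbers $1/G_v$ are the pivots of Gaussian elimination for $z-\mathsf A/\sqrt{p'}$, where $\mathsf A$ is the adjacency matrix of the tree. They are all positive, so $\|\mathsf A\|<z\sqrt{p'}$. Letting $z\downarrow\lambda$ and $\delta\to0$ proves the estimate from above.

Conversely, $H_s\ge\beta_{k-1}-o(1)$ by (i) and monotonicity in $s$. Put $p''=(1-2\delta)p$ and take a vertex of maximal degree as the root. Erase at most one edge, as in Lemma 3.3. By (G2), the ball of radius $k+1$ then contains an induced tree of the following form:

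- $[\bar\theta p'']$ children of the root carry complete $[p'']$-ary trees down to depth $k+1$;
- if $k\ge2$, another $[(\alpha-\bar\theta)p'']$ children carry such trees down to depth $k-1$.

Its vertices with depth of the same parity as $k$ number at most $s$, and we include them in $S$. Signs do not affect the norm on a tree. By the recursion above, the adjacency matrix of this tree has norm $(\lambda+o(1))\sqrt{p''}$. Thus $H_s\ge(1-2\delta)\lambda^2-o(1)$, and we let $\delta\to0$. $\square$

## 4. Applications to random graphs and random matrices

Consider first $d=1$, which includes Wigner matrices. For $\rho,\sigma>0$, splitting the rows by parity gives
$$
\|D_\rho J_1D_\sigma\|=\rho\sigma\max\big(\|J_{1/\rho^2}\|,\ \|J_{1/\sigma^2}\|\big).
$$
With $q=2+\gamma/\log N$, Theorem 2.1 and the formula in (1.4) show that the window contains a phase transition:
$$
\|W\|_{2\to q}^2\to\begin{cases}4e^{-\gamma/2},&0\le\gamma\le\log4,\\ (1-e^{-\gamma/2})^{-1},&\gamma\ge\log4.\end{cases} \tag{4.1}
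$$

Taking $y=x$ in the estimate from below shows, for every $d$, that
$$
\max_{\|x\|_r=1}\langle x,Wx\rangle\to\|D_\sigma J_\alpha D_\sigma\|. \tag{4.2}
$$
For $d=1$ and $\sigma>0$, this limit divided by $\sigma$ equals $(1-\sigma^2)^{-1/2}$ when $\sigma^2\le1/2$, and $2\sigma$ otherwise. It increases continuously from 1 to 2. This fills in the jump by a factor two observed in [CS, Remark 1.8].

Now let $d=\infty$, $0<\sigma<1$ and $Q=\sigma^4$. Then $D_\sigma J_\alpha D_\sigma$ is of trace class, with squared off-diagonal entries $\alpha\sigma^2,\sigma^2Q,\sigma^2Q^2,\dots$. Its Fredholm determinant is an alternating sum over the matchings of the half-line. Separating the matchings that contain the first edge, we get
$$
\det\big(1-\lambda^{-1}D_\sigma J_\alpha D_\sigma\big)=A_Q(z)-\alpha zA_Q(Qz),\qquad z=\sigma^2/\lambda^2,
$$
where
$$
A_Q(z)=\sum_{n\ge0}\frac{Q^{n^2}(-z)^n}{(1-Q)\cdots(1-Q^n)}
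$$
is Ramanujan's entire function. Hence the limit in (4.2), which is also that of $\|W\|_{r\to r'}$, equals $\sigma/\sqrt{z_0}$. Here $z_0$ is the smallest positive root of $A_Q(z)=\alpha zA_Q(Qz)$. In other words, $1/\alpha$ is the value of the Rogers–Ramanujan continued fraction $zA_Q(Qz)/A_Q(z)$ at $z_0$.

The proof of Theorem 2.2 for $d=\infty$ and bounded weights does not use $\mathbf Ew=0$. So for $p=N^{o(1)}$, both parts of that theorem hold for the uncentred adjacency matrix $(a_{ij}/\sqrt p)$, with $\alpha\log\alpha-\alpha+1=1/C$.

Several cases are not covered here. For $d<\infty$, we have not described $H_s$ when $\log s/\log p$ tends to a positive integer or to $d$. For $C<\infty$ and Gaussian weights, single entries of $W$ are of order one, and our truncation fails. It would also be interesting to know whether an analogue of (2.1) holds when both exponents approach 2 from the same side.

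## References

[ADK] J. Alt, R. Ducatez, A. Knowles, Extremal eigenvalues of critical Erdős–Rényi graphs, *Ann. Probab.* 49 (2021).

[AYZ] N. Alon, R. Yuster, U. Zwick, Color-coding, *J. ACM* 42 (1995).

[CJL] T. T. Cai, T. Jiang, X. Li, Asymptotic analysis for extreme eigenvalues of principal minors of random matrices, *Ann. Appl. Probab.* 31 (2021).

[CS] W.-K. Chen, A. Sen, On $\ell_p$-Gaussian-Grothendieck problem, arXiv:2012.09343.

[DJPY] Z. Dong, T. Jiang, T. Pham, J. Yao, Extreme principal minors of Wishart and deformed GOE matrices, arXiv:2608.13154.

[DZ] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, Springer, 1998.

[ER] P. Erdős, A. Rényi, On a new law of large numbers, *J. Analyse Math.* 23 (1970).

[GMM] V. Guruswami, P. Manohar, J. Mosheiff, $\ell_p$-spread and restricted isometry properties of sparse random matrices, arXiv:2108.13578.

[Ha] S. L. Hakimi, On the degrees of the vertices of a directed graph, *J. Franklin Inst.* 279 (1965).

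[K] A. Khorunzhy, Stochastic version of the Erdős–Rényi limit theorem, arXiv:math/0103043.

[LS] R. Latała, M. Strzelecka, Operator $\ell_p\to\ell_q$ norms of random matrices with iid entries, *J. Funct. Anal.* 288 (2025).

[RR] M. Rosenblum, J. Rovnyak, The factorization problem for nonnegative operator valued functions, *Bull. Amer. Math. Soc.* 77 (1971).

[Se] Y. Seginer, The expected norm of random matrices, *Combin. Probab. Comput.* 9 (2000).

[So] S. Sodin, Random matrices, nonbacktracking walks, and orthogonal polynomials, *J. Math. Phys.* 48 (2007).

[T] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, *Publ. Math. IHÉS* 81 (1995).

[TY] K. Tikhomirov, P. Youssef, Outliers in spectrum of sparse Wigner matrices, *Random Structures Algorithms* 58 (2021); arXiv:1904.07985.
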